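# Each Factor $n^2$ of Width Buys One Chebyshev Step: Two-Layer Networks for Matrix Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks cannot approximate the matrix inverse near singular matrices, so Ji, Wu and Xi proposed training them on a feasible region that avoids those matrices. This paper determines how well two-layer networks perform on the whole region of $n\times n$ matrices with singular values in $[1/\kappa,1]$. Let $q=(\kappa-1)/(\kappa+1)$, and let the width be $n^\gamma$ with $2j<\gamma<2j+2$. Under the uniform distribution, the optimal normalized mean squared error converges to $2\kappa q^{2j}/(1+q^{2j})$. This is exactly the error of $j$ steps of Chebyshev iteration. We also find the exact limit of the worst-case error. The lower bounds allow arbitrary continuous activations and unbounded weights, and ReLU networks attain them.

## 1 Introduction

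Neural networks are attractive in numerical linear algebra because a shallow network can be evaluated in a few parallel steps. For matrix inversion, Ji et al. (2025) showed that standard architectures must fail near singular matrices. They then removed a neighborhood of the singular set and studied small cubes in the remaining feasible region. There, a two-layer network with $2n^2$ hidden units reproduces the linear approximation of the inverse, and the trained network they inspected had learned a refinement of it.

Deep networks can do much more. Kutyniok et al. (2022) emulate the Neumann series with $O(n^3\log n)$ weights at fixed conditioning and accuracy. Romera and Bárcena-Petisco (2025) lower the exponent with Strassen's algorithm, and Dörich et al. (2026) treat sparse systems. These results are upper bounds. Known lower bounds for two-layer networks concern other targets (Eldan and Shamir, 2016; Bruna, 2026; Zhu and Ren, 2026). Polynomials are also known to limit two different models: networks with a random first layer (Ghorbani et al., 2021) and matrix-vector algorithms (Dereziński et al., 2026).

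We ask: *on the whole feasible region, how wide must a two-layer network be to beat a linear map, and what does further width buy?* To our knowledge this has not been studied. Our contributions are these.

- We find the exact limit of the optimal mean squared error under Lebesgue measure, the criterion of Ji et al. It is a staircase with steps at widths $n^2,n^4,n^6,\dots$
- We find the corresponding staircase for the worst-case error, and locate its steps up to constant factors.
- We show that every Lipschitz, non-affine activation attains both staircases.

The lower bounds start from the fact that derivative tensors of narrow networks have low rank. Nisan and Wigderson (1997) used this idea for iterated matrix products, Bruna (2026) for Hermite tensors, and Zhu and Ren (2026) together with inequality (1) below. We combine it with orthogonal symmetry to obtain exact constants, for a distribution that is neither Gaussian nor a product.

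## 2 The Feasible Region and Ridge Sums

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor. Errors are measured in $|X|=\|X\|_F/\sqrt n$. The matrix units are $E_{ab}$, the symmetric $r\times r$ matrices form $\mathrm{Sym}_r$, and $\widehat H=H+H^T$. Constants $C,c>0$ may change from line to line. They do not depend on $n$, the width or the weights.

Fix $\kappa>1$, put $q=(\kappa-1)/(\kappa+1)$, and let
$$K=\{A\in\mathbb R^{n\times n}:\text{ all singular values of }A\text{ lie in }[1/\kappa,1]\}.$$
This is the operator-norm unit ball with the $1/\kappa$-neighborhood of the singular matrices removed.

### 2.1 Main Result

**Definition 2.1.** A *ridge sum of width $m$* is a map $F(A)=\sum_{i=1}^m g_i(\langle W_i,A\rangle)$ with arbitrary matrices $W_i$ and arbitrary continuous $g_i:\mathbb R\to\mathbb R^{n\times n}$. A *$\theta$-network* is the special case $F(A)=C_0+\sum_{i=1}^m C_i\,\theta(\langle W_i,A\rangle+b_i)$ with matrices $C_i$.

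Define
$$\alpha_j=\frac{2\kappa q^{2j}}{1+q^{2j}}\quad(j\ge0),\qquad \beta_0=\kappa,\qquad \beta_j=(\kappa+1)q^j\quad(j\ge1).$$

**Theorem 2.2 (Error Staircase).** Let $\theta$ be Lipschitz and not affine, and fix $j\ge0$. Let $n\to\infty$, with $m/n^{2j}\to\infty$ if $j\ge1$. The infima below may be taken over $\theta$-networks of width $m$ or over all ridge sums of width $m$.

1. If $m=o(n^{2j+2}/\log^{12j+6}n)$ and $A$ is uniform on $K$, then $\inf_F\mathbb E|F(A)-A^{-1}|^2\to\alpha_j$.
2. If $m=o(n^{2j+2})$, then $\inf_F\sup_{A\in K}|F(A)-A^{-1}|\to\beta_j$.

For $\kappa=3$ and width $n^\gamma$, the limits are as follows.

| $\gamma$ | $(0,2)$ | $(2,4)$ | $(4,6)$ | $(6,8)$ |
|---|---|---|---|---|
| Mean squared error | $3$ | $6/5$ | $6/17$ | $6/65$ |
| Worst-case error | $3$ | $2$ | $1$ | $1/2$ |

The levels $j=1$ are attained by multiples of $A^T$. Thus no width below $n^{4-o(1)}$ improves asymptotically on a linear map.

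### 2.2 Polynomial Benchmarks

For $A=U\Sigma V^T$ and an odd polynomial $p$, write $p\{A\}=Vp(\Sigma)U^T$. This is a linear combination of $A^T,\ A^TAA^T,\dots$ Let $\nu$ be the law on $[1/\kappa,1]$ under which $x^2$ has the arcsine distribution on $[\kappa^{-2},1]$.

**Lemma 2.3.**

(a) The best uniform error for $1/x$ on $\{a\le|x|\le b\}$, among polynomials of degree at most $2j$, is attained by an odd polynomial. It equals $1/a$ for $j=0$ and $(\frac1a+\frac1b)(\frac{b-a}{b+a})^j$ for $j\ge1$.

(b) For $A$ uniform on $K$, the empirical law $\nu_n$ of the singular values converges weakly to $\nu$ in probability.

(c) The minimum of $\int(p-1/x)^2d\nu$ over odd $p$ of degree at most $2j$ is $\alpha_j$. For the minimizer, $p\{A\}$ is the $j$-th Chebyshev iterate for $A^TAX=A^T$, started at zero.

Part (a) is a rescaling of Theorem 1 of Sünderhauf et al. (2025), which builds on Privalov (2007). For the other parts see Appendix A.1.

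## 3 Why can't: Narrow Networks Do No Better Than Polynomials

Throughout this section $k=2j+1$. We proceed in three stages, with the lemmas proved in Appendix A.

- Subsection 3.1 treats the worst-case error.
- Subsection 3.2 bounds an expected divided difference over a few spectral windows.
- Subsection 3.3 deduces the mean squared lower bound on $K$.

A multilinear form $R(H_0,\dots,H_k)$ in matrix arguments is a tensor with two indices for each argument, or *slot*. Its *flattening* is the matrix whose rows are labeled by the indices of the odd slots, and whose columns are labeled by those of the even slots. For any square matrix $M$,
$$|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_F.\tag{1}$$

Mollifying the $g_i$ changes a ridge sum arbitrarily little on $K$, so we assume they are smooth. Then
$$\nabla^kF(A)[H_1,\dots,H_k]=\sum_{i=1}^m g_i^{(k)}(\langle W_i,A\rangle)\prod_{s=1}^k\langle W_i,H_s\rangle.\tag{2}$$
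Affine changes of the input, linear changes of the output and averages of translates do not increase the width.

For distinct $x_0,\dots,x_k$, let $c_s(x)=\prod_{t\ne s}(x_s-x_t)^{-1}$, so that $\sum_sc_s(x)y_s$ is a divided difference. The next lemma is a form of the recurrence of Parlett (1976).

**Lemma 3.1.** Let $\Phi:\mathrm{Sym}_r\to\mathbb R^{r\times r}$ be smooth, with $\Phi(QBQ^T)=Q\Phi(B)Q^T$ for all orthogonal $Q$. Let $D$ be diagonal, and let the entries $x_s=D_{a_sa_s}$, $0\le s\le k$, be distinct. Then
$$\big(\nabla^k\Phi(D)[\widehat E_{a_0a_1},\dots,\widehat E_{a_{k-1}a_k}]\big)_{a_0a_k}=\sum_s c_s(x)\,\Phi(D)_{a_sa_s}.$$

### 3.1 Pointwise Approximation

**Lemma 3.2.** For each $t>0$ there is a conjugation-invariant random matrix $G\in\mathrm{Sym}_n$ with $\|G\|\le t$ such that every smooth $F:\mathrm{Sym}_n\to\mathbb R^{n\times n}$ satisfies
$$\|\mathbb E\nabla^kF(B+G)\|_F\le C_t\,n^{k/2}\big(\mathbb E\|F(B+G)\|_F^2\big)^{1/2}.$$

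**Theorem 3.3 (Pointwise Lower Bound).** For each $\delta<\beta_j$ there is $c>0$ such that, for large $n$, every ridge sum with $\sup_K|F(A)-A^{-1}|\le\delta$ has width $m\ge cn^{2j+2}$.

*Proof.* Let $\beta(t)$ be the error in Lemma 2.3(a) on $\{1/\kappa+t\le|x|\le1-t\}$. Fix $t>0$ with $\beta(t)>\delta+\kappa^2t$. By the Chebyshev alternation theorem, this set contains points $x_0,\dots,x_k$ with
$$\beta(t)=\frac{|\sum_sc_s/x_s|}{\sum_s|c_s|}.$$
Partition the coordinates into sets $J_s$ with $|J_s|/n\to|c_s|/\sum_{s'}|c_{s'}|$. Let $D$ be diagonal and equal to $x_s$ on $J_s$. For Haar orthogonal $Q$, put
$$F_Q(B)=\mathbb E_G\,Q^TF(Q(B+G)Q^T)Q,\qquad\Phi=\mathbb E_QF_Q.$$
Let $y_s$ be the mean diagonal entry of $\Phi(D)$ on $J_s$. Since $D+G\in K$ and $\|(D+G)^{-1}-D^{-1}\|\le\kappa^2t$,
$$\sum_s\frac{|J_s|}{n}\,|y_s-1/x_s|\le|\Phi(D)-D^{-1}|\le\delta+\kappa^2t.$$

Consider the form $\operatorname{tr}(H_0\nabla^kF_Q(D)[\widehat H_1,\dots,\widehat H_k])$. Its flattening has rank at most $m$ by (2), and Frobenius norm at most $Cn^{(k+1)/2}$ by Lemma 3.2.

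Restrict $H_s$ to the block $J_{s-1}\times J_s$, where $J_{-1}=J_k$. Because $k$ is odd, both rows and columns are now labeled by $J_0\times\dots\times J_k$. By Lemma 3.1, the trace of this submatrix has mean $\prod_s|J_s|\cdot\sum_sc_sy_s$ over $Q$. Hence (1) gives $|\sum_sc_sy_s|\le C\sqrt{m/n^{k+1}}$. Combining the estimates,
$$\beta(t)\le(1+o(1))(\delta+\kappa^2t)+C\sqrt{m/n^{k+1}}.\qquad\square$$

### 3.2 Expectation over Spectral Windows

The preceding proof chose its own test distribution. For the uniform distribution, we will instead condition on the singular values outside $k+1$ windows. This leads to the following setting.

Let $\Omega_s=[l_s,h_s]\subset[-1,1]$, $0\le s\le k$, be nondegenerate intervals such that the $2k+2$ sets $\pm\Omega_s$ are at mutual distance at least $c$. Let $\Omega=\bigcup_s\Omega_s$, $L=n\log^2n$ and $cn\le r\le n$. Let $\mathcal Z$ be a list of at most $2n$ real numbers outside $\Omega$ with
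$$\sum_{z\in\mathcal Z}\operatorname{dist}(z,\Omega)^{-1}\le L.\tag{3}$$
Let $B\in\mathrm{Sym}_r$ be random, with all its eigenvalues $\lambda_a$ in $\Omega$ and with density
$$\rho(B)\propto\prod_{a<a'}|\lambda_a+\lambda_{a'}|\prod_{z\in\mathcal Z}|\det(B-z)|.\tag{4}$$

To integrate by parts we need a cutoff at the boundary. Put
$$\varphi(x)=C+\sum_s\Big(\frac1{x-l_s}+\frac1{h_s-x}\Big),\qquad S=\operatorname{tr}\varphi(B),\qquad\chi=e^{-S/L},$$
with $C$ chosen so that $\varphi(x)\ge1/\operatorname{dist}(x,\partial\Omega)$ inside $\Omega$. Let $P_s(B)$ be the spectral projection for $\Omega_s$.

For a multilinear form $X$, let $\|X\|_\wedge$ be the infimum of $\sum_i\prod_s\|M_{i,s}\|$ over all representations $X=\sum_i\prod_s\operatorname{tr}(M_{i,s}H_s)$ with complex matrices $M_{i,s}$. This norm is submultiplicative under tensor products. We identify $P_s$ with the form $\operatorname{tr}(P_s\,\cdot)$.

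**Lemma 3.4.** The field $\Xi=\rho\chi\,P_0\otimes\dots\otimes P_k$, extended by zero, is smooth on $\mathrm{Sym}_r$. As a form in $2k+1$ matrices, its $k$-th derivative satisfies
$$\|\nabla^k\Xi(B)\|_\wedge\le C(n\log^3n)^k\rho(B).$$

**Lemma 3.5.** Let $Q$ be Haar distributed in $O(r)$, and let $J_0,\dots,J_k$ be disjoint sets of $d$ coordinates each. Take a forest on $\{0,\dots,k\}$ with $b$ edges. For each edge $e=(u,v)$, let $X_e$ be the $J_u\times J_v$ block of $QN_eQ^T$, where $N_e$ is fixed and $\|N_e\|\le1$. Then every random tensor $Y(Q)$ satisfies
$$\Big\|\mathbb E\Big[Y\otimes\bigotimes_eX_e\Big]\Big\|_F\le d^{-b/2}\big(\mathbb E\|Y\|_F^2\big)^{1/2}.$$

Given $F:\mathrm{Sym}_r\to\mathbb R^{r\times r}$, let $y_a=w_a^TF(B)w_a$, where $w_a$ is a unit eigenvector for $\lambda_a$. Define
$$\mathcal D_F(B)=\sum_{a_0,\dots,a_k:\ \lambda_{a_s}\in\Omega_s}\ \sum_sc_s(\lambda_{a_0},\dots,\lambda_{a_k})\,y_{a_s}.$$

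**Theorem 3.6 (Window Expectation).** If $F$ is a ridge sum of width $m$ and $N_F^2=\mathbb E\|F(B)\|_F^2$, then for large $n$
$$|\mathbb E\,\chi\mathcal D_F|\le C\sqrt m\;n^{k/2}(\log n)^{3k}N_F.$$

*Proof.* Put $H_s'=H_s$ for odd $s$ and $H_s'=P_{s-1}H_sP_s$ for even $s$, where $P_{-1}=P_k$. Define
$$R_F(H_0,\dots,H_k)=\mathbb E\,\chi\operatorname{tr}\big(H_0'\,\nabla^kF(B)[\widehat{H_1'},\dots,\widehat{H_k'}]\big).$$
By (2), each hidden unit depends on the odd slots through a single nonrandom product. So the flattening of $R_F$ has rank at most $m$. Also, contracting any two indices of even slots gives zero, because those indices carry mutually orthogonal projections.

*Step 1: symmetrization.* Let $F_O(B)=O^TF(OBO^T)O$, and let $\bar F$ be its Haar average over $O$. For a pairing $\pi$ of the $2k+2$ indices, let $\Delta_\pi$ be the corresponding product of Kronecker deltas. These tensors span the $O(r)$-invariant tensors (Weyl, 1939). They are linearly independent for $r\ge k+1$, as one sees by giving different values to different pairs. Hence $R_{\bar F}=\sum_\pi t_\pi\Delta_\pi$.

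Let $\tau$ pair the two indices of each slot. Let $\iota$ pair the second index of each slot with the first index of the next, cyclically. Write $\operatorname{cyc}(\pi,\pi')$ for the number of cycles in the union of two pairings.

The contraction of $R_{\bar F}$ along $\iota$ can be computed inside the expectation, in an eigenbasis of $B$. Lemma 3.1 and the conjugation invariance of $\rho\chi$ then give
$$\mathbb E\,\chi\mathcal D_F=\mathbb E\,\chi\mathcal D_{\bar F}=\langle R_{\bar F},\Delta_\iota\rangle=\sum_\pi t_\pi\,r^{\operatorname{cyc}(\pi,\iota)}.\tag{5}$$

A *switch* re-pairs the four indices of two pairs. It changes a cycle count by at most one. One can turn $\pi$ into $\iota$ with $k+1-\operatorname{cyc}(\pi,\iota)$ switches, and $\operatorname{cyc}(\iota,\tau)=1$. Therefore
$$\operatorname{cyc}(\pi,\iota)+\operatorname{cyc}(\pi,\tau)\le k+2.\tag{6}$$

*Step 2: reduction to bipartite pairings.* Call $\pi$ *bipartite* if each of its pairs joins an odd slot to an even slot. Any other $\pi$ has a pair consisting of two even-slot indices. Contracting $R_{\bar F}$ on that pair gives zero. Comparing coefficients yields
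$$rt_\pi+\sum_{\pi'}t_{\pi'}=0,$$
where $\pi'$ runs over the $2k$ switches of $\pi$ that involve this pair.

Set $u_\pi=|t_\pi|(r/4k)^{\operatorname{cyc}(\pi,\iota)}$. The identity shows that $u_\pi\le\frac12\max_{\pi'}u_{\pi'}$ whenever $\pi$ is not bipartite. So the maximum is attained at a bipartite pairing, and (5) gives
$$|\mathbb E\,\chi\mathcal D_F|\le C\max_{\pi\text{ bipartite}}|t_\pi|\,r^{\operatorname{cyc}(\pi,\iota)}.\tag{7}$$

*Step 3: the rank bound.* Fix a bipartite $\pi$. Assign disjoint sets of $d=\lfloor r/(k+1)\rfloor$ coordinates to its pairs. Let $R_F^\pi$ be $R_F$ with each index restricted to the set of its pair. The rows and the columns of its flattening are both labeled by the product of these sets. Every diagonal entry of $R^\pi_{\bar F}$ equals $t_\pi$. By (1),
$$d^{k+1}|t_\pi|\le\sqrt m\,\sup_O\|R^\pi_{F_O}\|_F.\tag{8}$$

*Step 4: the norm bound.* The integrand defining $R_F$ is a fixed contraction of $\nabla^kF$ with $\Xi$. Integrate by parts to move all $k$ derivatives onto $\Xi$. Write $B=QDQ^T$ with $Q$ Haar, condition on $D$, and expand $\nabla^k\Xi(D)/\rho(D)$ by Lemma 3.4.

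Since $\Xi$ is equivariant, the conditional expectation is a linear combination, with total absolute coefficient at most $C(n\log^3n)^k$, of forms
$$\mathbb E_Q\Big[\operatorname{tr}(H_0Y_0)\prod_{s=1}^k\operatorname{tr}(H_sQN_sQ^T)\Big].$$
Here $\|Y_0\|_F\le\|F(B)\|_F$, and the matrices $N_s$ have norm at most one and do not depend on $Q$.

View the pairs of $\pi$ as vertices and the slots as edges. This graph is a union of $\ell+1=\operatorname{cyc}(\pi,\tau)$ cycles. Remove slot $0$ and one slot from each other cycle. A forest with $k-\ell$ edges remains. Apply Lemma 3.5, taking for $Y$ the tensor product of the removed factors, so that $\|Y\|_F\le r^{\ell/2}\|F(B)\|_F$. Averaging over $D$ gives
$$\|R_F^\pi\|_F\le C(n\log^3n)^k\,n^{\ell-k/2}N_F.$$
The same bound holds for each $F_O$. By (6), $\ell+\operatorname{cyc}(\pi,\iota)\le k+1$. Substituting into (8) and (7) completes the proof. $\square$

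### 3.3 Expectation over the Feasible Region

**Theorem 3.7 (Mean Squared Lower Bound).** Let $A$ be uniform on $K$, and let $F_n$ be ridge sums of width $m=o(n^{k+1}/\log^{6k}n)$. Then $\liminf\mathbb E|F_n(A)-A^{-1}|^2\ge\alpha_j$.

*Proof.* Pass to a subsequence that attains the lower limit, which we may assume finite. Then $\mathbb E|F_n(A)|^2$ is bounded.

*Step 1: a limiting scalar function.* Write $A=\sum_a\sigma_au_av_a^T$ and $e_a=v_a^TF_n(A)u_a$. Then $n^{-1}\sum_ae_a^2\le|F_n(A)|^2$. By Cauchy–Schwarz, Lemma 2.3(b) and weak compactness, there are a further subsequence and $f\in L^2(\nu)$ such that
$$\mathbb E\,\frac1n\sum_ae_a\,h(\sigma_a)\to\int fh\,d\nu\tag{9}$$
for continuous $h$. Approximation in $L^2(\nu)$ extends this to bounded piecewise continuous $h$. Applying Cauchy–Schwarz to $e_a-1/\sigma_a$ and taking the supremum over $h$ gives
$$\liminf\mathbb E|F_n(A)-A^{-1}|^2\ge\int(f-1/x)^2d\nu.$$
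Extend $f$ as an odd function. By Lemma 2.3(c), it suffices to show that $f$ agrees almost everywhere with a polynomial of degree at most $2j$.

*Step 2: choosing windows.* Fix disjoint nondegenerate closed intervals $I_0,\dots,I_k\subset(1/\kappa,1)$ and signs $\varepsilon_s$. Let
$$T(\xi)=\sum_{a,w}|\sigma_a-w-\xi|^{-1},$$
where $w$ runs over the endpoints. Take $\xi$ uniform on $[0,\log^{-1/2}n]$. With probability $1-o(1)$, no term exceeds $n^2$. The terms truncated at $n^2$ have total expectation $O(n\log^{3/2}n)$. Hence there are deterministic shifts $\xi_n\to0$ such that $T(\xi_n)/L\to0$ in probability. Put $\Omega_s=\varepsilon_s(I_s+\xi_n)$.

*Step 3: conditioning.* The singular vector matrices of $A$ may be taken independent and Haar, and its singular values have density proportional to $\prod_{a<a'}|\sigma_a^2-\sigma_{a'}^2|$.

Suppose $r$ singular values lie in the windows $I_s+\xi_n$. Multiply each by the sign of its window, and conjugate the resulting diagonal matrix by an independent Haar matrix to obtain $B\in\mathrm{Sym}_r$. We may then realize $A$ as
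$$A=U(B\oplus\Sigma_{\rm out})V^T,$$
where $\Sigma_{\rm out}$ holds the other singular values and $U,V$ are independent Haar matrices.

Condition on $U,V,r,\Sigma_{\rm out}$. The eigenvalue Jacobian on $\mathrm{Sym}_r$ is $\prod_{a<a'}|\lambda_a-\lambda_{a'}|$. So $B$ has density (4), where $\mathcal Z$ lists the entries of $\Sigma_{\rm out}$ with both signs. The leading $r\times r$ block of $V^TF_n(A)U$ is a ridge sum $F(B)$ of width $m$, and $y_a=\varepsilon_se_a$ in window $s$.

Let $\mathcal G$ be the event that $r\ge cn$ and (3) holds. It is determined by the conditioning. By Step 2 and Lemma 2.3(b), $\mathbf 1_{\mathcal G}\chi\to1$ in probability. Theorem 3.6 gives
$$n^{-k-1}\big|\mathbb E\,\mathbf 1_{\mathcal G}\chi\mathcal D_F\big|\le C\sqrt{m/n^{k+1}}\,\log^{3k}n\to0.$$

*Step 4: passing to the limit.* Collecting the coefficient of each $e_a$, write $n^{-k-1}\mathcal D_F=n^{-1}\sum_ae_ah_n(\sigma_a)$. On window $s$, the function $h_n$ is the integral of $\varepsilon_sc_s$ against $\nu_n$ over each of the other windows. Off the windows it is zero.

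The windows are separated, so $h_n$ is uniformly bounded. Let $h$ be the same function formed with $\nu$ and the unshifted windows. Then $\mathbb E\int(\mathbf 1_{\mathcal G}\chi h_n-h)^2d\nu_n\to0$. By Cauchy–Schwarz and (9),
$$\int_{I_0\times\dots\times I_k}\sum_sc_s(\varepsilon_0x_0,\dots,\varepsilon_kx_k)\,f(\varepsilon_sx_s)\,d\nu^{\otimes(k+1)}=0.$$
The intervals and signs were arbitrary, and $\nu$ has a positive density. So the $k$-th divided difference of $f$ vanishes for almost every tuple in $\{1/\kappa\le|x|\le1\}^{k+1}$. Fixing $k$ of the nodes by Fubini's theorem shows that $f$ agrees almost everywhere with a polynomial of degree at most $k-1=2j$. $\square$

## 4 Where can: Networks That Attain the Bounds

We now implement odd polynomials by sampling hidden units, in the manner of Maurey and Barron (1993). The weights are chosen to have low rank, which keeps the variance small enough to match Section 3.

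Let $k\ge3$ be odd, and let $u_0,\dots,u_k$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $A_s=A^T$ for odd $s$ and $A_s=A$ for even $s$. Define a random matrix $W$ by
$$\langle W,A\rangle=n^{-1/2}\sum_{s=1}^ku_{s-1}^TA_su_s.$$
For a scalar function $\psi$, let $X(A)=u_0u_k^T\,\psi(\langle W,A\rangle)$.

**Lemma 4.1.** For each $\delta>0$ there is a bounded Lipschitz univariate $\theta$-network $\psi$, independent of $n$, such that for large $n$
$$\sup_{A\in K}\|n^{k/2}\,\mathbb EX(A)-A_1\cdots A_k\|\le\delta.$$

**Lemma 4.2.** If $\psi$ is bounded and Lipschitz, then $N\ge2$ independent copies of $X$ satisfy
$$\mathbb E\sup_{A\in K}\Big\|\frac1N\sum_iX_i(A)-\mathbb EX(A)\Big\|_F\le C_\psi\Big(\frac n{\sqrt N}+\frac{n^2\log^2N}N\Big).$$

**Theorem 4.3 (Upper Bound).** Let $p$ be odd of degree at most $2j-1$, and let $\delta>0$. For large $n$, some $\theta$-network of width at most $Cn^{2j}$ satisfies $\sup_K|F(A)-p\{A\}|\le\delta$.

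*Proof.* It suffices to approximate each odd monomial $x^k$ with $Cn^{k+1}$ units.

For $k=1$, choose $b$ such that $\theta'(b)$ exists and is nonzero. As $h\to0$, the function $(\theta(b+hx)-\theta(b))/(h\theta'(b))$ tends to $x$ uniformly on $[-1,1]$. One unit per entry is therefore enough.

For $k\ge3$, take $\psi$ from Lemma 4.1 with accuracy $\delta/2$. Let $F=n^{k/2}N^{-1}\sum_iX_i$ with $N=\lceil Mn^{k+1}\rceil$. This network has width $O(N)$. By Lemma 4.2,
$$\mathbb E\sup_K|F-\mathbb EF|\le C_\psi M^{-1/2}+O(n^{(1-k)/2}\log^2n).$$
For a large constant $M$, some realization has deviation at most $\delta/2$. $\square$

*Proof of Theorem 2.2.* Theorems 3.3 and 3.7 give the lower bounds for all ridge sums. Theorem 4.3, applied to the polynomials of Lemma 2.3, gives matching $\theta$-networks. For $j=0$, take $F=0$. $\square$

## 5 Discussion and Conclusions

### 5.1 Limitations

The results are asymptotic, with $\kappa$ fixed. They do not give the error inside a transition, and the mean squared result locates each transition only up to logarithmic factors.

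They also concern one hidden layer and the whole of $K$. They do not conflict with the small errors that Ji et al. measured on small cubes.

### 5.2 Conclusions and future work

On the feasible region, an optimal two-layer network has the same limiting error as a polynomial iteration, and each step costs a factor $n^2$ in width. For $\beta_j<\delta<\beta_{j-1}$, the least width with worst-case error $\delta$ is $\Theta(n^{2j})$. No choice of continuous activation or weight size improves this order.

It would be interesting to find the staircase for two hidden layers, and for positive definite inputs, where even powers also help.

## A Supplementary proofs

### A.1 Proof of Lemma 2.3(b) and (c)

The squared singular values have density proportional to $\prod_{a<a'}|y_a-y_{a'}|\prod_ay_a^{-1/2}$ on $[\kappa^{-2},1]^n$. For a log-gas on a compact interval with a fixed positive continuous weight, the empirical measure converges in probability to the equilibrium measure of the interval (see Bloom et al., 2015). That measure is the arcsine law, which proves (b).

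For (c), write $1-xp(x)=\omega(y)$, where $y=x^2$, $\deg\omega\le j$ and $\omega(0)=1$. We must minimize the arcsine mean of $\omega^2/y$. The minimizer is characterized by orthogonality to all polynomials of degree below $j$. It is therefore the Chebyshev residual polynomial.

Substitute $2y=1+\kappa^{-2}-(1-\kappa^{-2})\cos t$, with $t$ uniform on $[0,\pi]$. Then
$$\omega=\frac{2\cos jt}{q^j+q^{-j}},\qquad\frac1y=\kappa\Big(1+2\sum_{i\ge1}q^i\cos it\Big).$$
By orthogonality, the minimum equals the mean of $\omega/y$. This is $2\kappa q^j/(q^j+q^{-j})=\alpha_j$. $\square$

### A.2 Proof of Lemma 3.1

The matrix $\Phi(B)$ commutes with $I-2ww^T$ for each unit eigenvector $w$ of $B$. Hence $B\Phi(B)=\Phi(B)B$.

For $s\le t$, let $f_{st}$ be entry $(a_s,a_t)$ of $\nabla^{t-s}\Phi(D)[\widehat E_{a_sa_{s+1}},\dots,\widehat E_{a_{t-1}a_t}]$. For $s<t$, differentiate the commutation relation in these directions and take that entry. Only the first direction has a nonzero row $a_s$, and only the last has a nonzero column $a_t$. Thus
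$$x_sf_{st}+f_{s+1,t}=x_tf_{st}+f_{s,t-1}.$$
This is the recurrence for divided differences, with initial values $f_{ss}=\Phi(D)_{a_sa_s}$. $\square$

### A.3 Proof of Lemma 3.2

Let $\gamma$ be the standard Gaussian density on $\mathrm{Sym}_n$, so that $\mathbb E_\gamma\|G\|\le2\sqrt n$. Put $\eta(G)=(1-\|G\|/(4\sqrt n))_+$. Then $\mathbb E_\gamma\eta^2\ge1/4$.

The density proportional to $\eta^2\gamma$ is Lipschitz and supported on $\|G\|\le4\sqrt n$. For $\|H\|_F=1$, its negative logarithmic gradient $\zeta$ satisfies
$$\mathbb E\langle\zeta,H\rangle^2\le4\,\mathbb E_\gamma\big(2\partial_H\eta-\eta\langle G,H\rangle\big)^2\le9.$$
Rescale it to have support $\|G\|\le t/k$. The bound becomes $144k^2n/t^2$.

Let $G$ be the sum of $k$ independent copies. Integrating by parts once in each copy gives
$$\mathbb E\nabla^kF(B+G)=\mathbb E[F(B+G)\otimes\zeta_1\otimes\dots\otimes\zeta_k].$$
By independence, the second-moment operator of $\zeta_1\otimes\dots\otimes\zeta_k$ has norm at most $(144k^2n/t^2)^k$. Apply Cauchy–Schwarz and duality to each entry of $F$, and sum the squares. $\square$

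### A.4 Proof of Lemma 3.4

We first bound cyclic forms. Expanding each $N_s$ by its singular value decomposition gives
$$\|\operatorname{tr}(N_1H_1\cdots N_bH_b)\|_\wedge\le\prod_s\|N_s\|_{\rm tr},\tag{10}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

Next, take at most $2n$ real diagonal matrices $R_z$. Suppose the array $(R_z)_{aa}$, indexed by $(a,z)$, has absolute row and column sums at most $v$. We claim that
$$\Big\|\sum_z\operatorname{tr}(R_zH_1\cdots R_zH_b)\Big\|_\wedge\le(Cv\log n)^b.\tag{11}$$
Let $G_1,\dots,G_b$ be independent matrices with independent centered Gaussian entries of variances $|(R_z)_{aa}|$. Obtain $G_s'$ from $G_s$ by multiplying each entry by the sign of $(R_z)_{aa}$. With $G_{b+1}=G_1$, the form in (11) equals
$$\mathbb E\prod_s\operatorname{tr}(G_s'^{\,T}H_sG_{s+1}).$$
Its norm is thus at most $(\mathbb E\|G_1\|^2)^b$. The Gaussian matrix bound $\mathbb E\|G_1\|^2\le2v(1+\log3n)$ (Tropp, 2015, Section 4.1) proves (11).

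Taking $n$ copies of $R_z=I$, and then replacing $H_s$ by $N_sH_s$, gives
$$\|\operatorname{tr}(N_1H_1\cdots N_bH_b)\|_\wedge\le n^{-1}(Cn\log n)^b\prod_s\|N_s\|.\tag{12}$$

By conjugation invariance we may assume $B$ is diagonal. Put $\Lambda=n\log^3n$. For $1\le b\le k$, we bound the $b$-th derivatives of the three terms of $\log(\rho\chi)$ and of the projections.

- **Determinants.** The derivative of $\sum_z\log|\det(B-z)|$ is a signed sum of $(b-1)!$ forms (11) with $R_z=(B-z)^{-1}$. By (3) and the choice of $\varphi$, we may take $v=L+S$. The norm is at most $C\Lambda^b(1+S/L)^b$.
- **Cutoff.** The derivative of $S/L$ consists of cyclic forms in endpoint resolvents, with one resolvent squared. Each such resolvent has trace norm at most $S$. By (10), the norm is at most $CS^{b+1}/L\le C\Lambda^b(1+S/L)^{b+1}$.
- **Pair interaction.** Write $2\sum_{a<a'}\log|\lambda_a+\lambda_{a'}|=\sum_{a,a'}\log|\lambda_a+\lambda_{a'}|-\sum_a\log|2\lambda_a|$. The logarithms extend holomorphically to fixed neighborhoods of $\Omega\times\Omega$ and $\Omega$. Cauchy's formula expresses the two sums as contour integrals of $\operatorname{tr}(z-B)^{-1}\operatorname{tr}(z'-B)^{-1}$ and $\operatorname{tr}(z-B)^{-1}$, with bounded weights and bounded resolvents. An undifferentiated trace is $O(n)$, so (12) gives the bound $C(n\log n)^b$.
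- **Projections.** Each $P_s$ is a contour integral of a bounded resolvent. Its $b$-th derivative consists of cyclic forms in $b+1$ arguments. By (12), its norm is at most $Cn^b\log^{b+1}n\le C\Lambda^b$. Also $\|P_s\|_\wedge\le1$.

The product and chain rules now give
$$\|\nabla^k\Xi\|_\wedge\le C\Lambda^k(1+S/L)^{2k}e^{-S/L}\rho\le C\Lambda^k\rho.$$
For fixed $n$, a derivative of any order is bounded by a polynomial in $S$ times $e^{-S/L}$. Since $S\to\infty$ at the boundary, the extension by zero is smooth. $\square$

### A.5 Proof of Lemma 3.5

Let $Q_u$ consist of the rows of $Q$ in $J_u$, so that $X_e=Q_uN_eQ_v^T$. Choose an edge with a leaf. After transposing if necessary, the leaf is $v$.

Given the other $k$ blocks, $Q_v$ is a uniform orthonormal frame in a subspace of dimension at least $d$. For any $Z$ determined by those blocks, the conditional second moment of $\langle Z,X_e\rangle$ is therefore at most $\|Z\|_F^2/d$. Removing leaves one at a time gives
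$$\mathbb E\Big|\Big\langle T,\bigotimes_eX_e\Big\rangle\Big|^2\le d^{-b}\|T\|_F^2$$
for every fixed tensor $T$. Apply Cauchy–Schwarz and duality to each entry of $Y$, and sum the squares. $\square$

### A.6 Proof of Lemma 4.1

*Choice of $\psi$.* Let $g$ be standard normal, and put
$$\Gamma_b(v,y)=\partial_y^b\,\mathbb E\psi(y+\sqrt v\,g)=v^{-b/2}\,\mathbb E[\psi(y+\sqrt v\,g)\mathrm{He}_b(g)],$$
where $\mathrm{He}_b$ is the Hermite polynomial.

Since $\theta$ is Lipschitz and not affine, some difference $\theta(\cdot+h)-\theta$ is bounded, Lipschitz and nonconstant. Networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure (Hornik, 1991). So we can choose a bounded Lipschitz $\theta$-network $\psi$ arbitrarily close to $y^k/k!$ in $L^2(N(0,2k))$.

For $v\in I=[k/(2\kappa^2),2k]$, the density of $N(0,v)$ is at most $2\kappa$ times that of $N(0,2k)$. We may therefore arrange that $|\Gamma_k(v,0)-1|\le\delta/2$ on $I$.

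*Diagonalization.* Let $A=U\Sigma V^T$. Put $g_s=V^Tu_s$ for even $s$ and $g_s=U^Tu_s$ for odd $s$. Then
$$\langle W,A\rangle=n^{-1/2}\sum_a\sigma_a\xi_a,\qquad\xi_a=\sum_{s=1}^kg_{s-1,a}g_{s,a}.$$
Changing the signs of $g_{0,a},\dots,g_{k,a}$ for one $a$ shows that $V^T\mathbb EX(A)U$ is diagonal. Its entries are
$$d_a=\mathbb E\big[g_{0,a}g_{k,a}\Psi_a(\sigma_a\xi_a/\sqrt n)\big],\qquad\Psi_a(y)=\mathbb E\,\psi\Big(y+n^{-1/2}\sum_{a'\ne a}\sigma_{a'}\xi_{a'}\Big).$$

Given the even-numbered vectors, the random shift in $\Psi_a$ is centered Gaussian with variance
$$V_a=\frac1n\sum_{a'\ne a}\sigma_{a'}^2\sum_{s\text{ odd}}(g_{s-1,a'}+g_{s+1,a'})^2,\qquad g_{k+1}=0.$$
The inner sum has mean $k$, so $\mathbb P(V_a\notin I)=O(1/n)$ by Chebyshev's inequality. Also $V_a\ge\kappa^{-2}n^{-1}\sum_{a'\ne a}g_{k-1,a'}^2$, so each fixed negative moment of $V_a$ is bounded for large $n$.

Since $\Psi_a^{(b)}(y)=\mathbb E\,\Gamma_b(V_a,y)$, it follows that $\|\Psi_a^{(k+1)}\|_\infty\le C$ and $|\Psi_a^{(k)}(0)-1|\le\delta/2+o(1)$. Both bounds are uniform in $a$ and $A$.

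*Expansion.* A monomial in $\xi_a^b$ that omits the factor $g_{s-1,a}g_{s,a}$ is orthogonal to $g_{0,a}g_{k,a}$. To see this, change the signs of $g_{0,a},\dots,g_{s-1,a}$. Thus $\mathbb E[g_{0,a}g_{k,a}\xi_a^b]$ is $0$ for $b<k$ and $k!$ for $b=k$. Taylor's theorem gives
$$n^{k/2}d_a=\sigma_a^k\,\Psi_a^{(k)}(0)+O(n^{-1/2}).$$
Since $A_1\cdots A_k=V\Sigma^kU^T$, the lemma follows. $\square$

### A.7 Proof of Lemma 4.2

We use chaining. For $0\le l\le l_*=\lceil\log_2N\rceil$, take a $2^{-l}$-net of $K$ in the norm $|\cdot|$, with at most $(3\cdot2^l)^{n^2}$ points. Telescope $\psi(\langle W,A\rangle)$ along the nearest net points.

We have $\mathbb E\langle W,H\rangle^2=k|H|^2$ for every $H$. So each level-$l$ increment $h$, including the initial term, satisfies $|h|\le C$ and $\|h\|_{L^2}\le C2^{-l}$.

Test the Frobenius norm against a $1/2$-net of its unit sphere, with at most $5^{n^2}$ points $Y$. Two applications of the Gaussian moment bound give $\|u_0^TYu_k\|_{L^p}\le Cp$. By Cauchy–Schwarz,
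$$\mathbb E|h\,u_0^TYu_k|^p\le p!\,C^p\,2^{-l}\qquad(p\ge2).$$
There are at most $e^{Cn^2(l+1)}$ pairs $(h,Y)$ at level $l$. By Bernstein's maximal inequality (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6), the expected maximal deviation at that level is at most
$$C\sqrt{2^{-l}n^2(l+1)/N}+Cn^2(l+1)/N.$$
These terms sum to the stated bound. Finally, $\mathbb E\|W\|_F^2=kn$, so the remainder after level $l_*$ contributes at most
$$C\,2^{-l_*}\sqrt n\;\mathbb E\big[\|u_0u_k^T\|_F\|W\|_F\big]\le Cn^2/N.\qquad\square$$
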